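# Exact Prescribed-Time Dual-Mode Extremum Seeking Control for a Class of Controllable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a sampled dual-mode extremum seeking controller that brings both the state and the applied input of an unknown control-affine plant exactly to their optimal values at a prescribed time. Only the cost is measured, without noise. The plant is sufficiently smooth and has independent inputs, and the optimum is an equilibrium at which the cost has a nondegenerate minimum. Convergence is local for every such plant with a controllable linearization, a condition that is necessary for inputs nearly proportional to the initial error. It is semi-global under a structural condition that admits underactuated plants of any order, for radially unbounded costs without spurious stationary points. It is global and needs no tuning in two subclasses: fully actuated plants with arbitrary drift, using a restart rule, and certain globally Lipschitz plants with strongly convex costs. The first subclass contains the plants for which Waterman, Dochain and Guay obtained semi-global practical convergence.

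## 1. Introduction

Extremum seeking control (ESC) optimizes an unknown plant from measurements of its cost. Its classical stability theory [1], [2] treats a stable plant by averaging and timescale separation. Sampled-data [3] and Lie bracket [4] formulations are also available. The usual conclusion is asymptotic convergence to a neighbourhood of the optimum, although adaptive dithers can remove the residual error [5].

Several designs impose a deadline. The settling time of a finite-time scheme [6] depends on the initial condition, while that of a fixed-time scheme [7] has a uniform bound. In prescribed-time control [8], [9], the deadline is a parameter of the feedback. Prescribed-time ESC has been developed with chirped dithers [10] and, for the averaged system, with delayed periodic feedback [11]. The strongest convergence results known to us are those of Yilmaz, Diagne and Krstic, who reach the optimum of a static map exactly at the deadline, locally in [12] and semi-globally in [13]. The extension to dynamic plants in [12] assumes a stabilized plant and gives exponential convergence.

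Dual-mode ESC [14] combines proportional and integral action and can stabilize the plant itself. The recent design in [15] gives nonlocal practical stabilization, with a persistent dither and no deadline. Our starting point is the work of Waterman, Dochain and Guay [16], whose main result is semi-global practical stability of a dual-mode loop in prescribed time. Their estimate leaves a residual error, concerns the integrator state rather than the applied input, and ends at the deadline. Lemma 1 below shows that their hypotheses also force the plant to have a single state.

In this paper, we construct a different dual-mode controller for which

$$x(t)=x^*,\qquad u(t)=u^*\qquad\text{for all }t\ge T,$$

with an input that is bounded and tends to $u^*$ as $t\to T$. For noise-free measurements and a nondegenerate optimal equilibrium (Assumption 1), we prove three results.

- Convergence is semi-global for a structured class that includes underactuated, unstable plants of any order (Theorem 1).
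- Convergence is global and tuning-free in two subclasses. One contains the class of [16]. The other contains controllable linear plants with positive definite quadratic costs (Theorem 2).
- Convergence is local for every sufficiently smooth plant with a controllable linearization. Without that condition, even a model-based input of comparable size can fail to exist (Theorem 3).

To our knowledge, these are the first ESC results that give exact prescribed-time convergence of the state and the applied input for plants with unknown drift.

Several ingredients are borrowed. The proportional-integral structure and its energy function come from [14], [16], and the timescale from [9], [16]. A vanishing dither with growing demodulation is used in [12]. Steering by derivatives of impulses is classical [17], and the associated change of variables is Goh's transformation [18]. The restart rule is in the spirit of switching adaptive control [19].

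Section 2 formulates the problem. The controller is given in Section 3 and analysed in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. Problem Formulation

Consider the plant

$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R$. The controller measures $y$ and knows $m$, the deadline $T>0$, and an integer $r\ge1$. The functions $f,g,h$ are unknown and of class $C^{2r}$. For $a\in\mathbb R^m$, write $F_a=f+ga$.

**Assumption 1.** There is a pair $(x^*,u^*)$ such that $F_{u^*}(x^*)=0$, $\nabla h(x^*)=0$, the Hessian $H=\nabla^2h(x^*)$ is positive definite, and $B=g(x^*)$ has rank $m$.

Put $\tilde x=x-x^*$, $h^*=h(x^*)$ and $A=DF_{u^*}(x^*)$.

**Assumption 2.** The matrix $\Gamma_*=[B,AB,\dots,A^{r-1}B]$ has rank $n$.

If $(A,B)$ is controllable, this holds for every $r\ge n$. These two assumptions suffice for the local result. For the other results, define column by column

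$$G_0=g,\qquad G_{j+1}=DF_a\,G_j-DG_j\,F_a,\qquad \Gamma(x,a)=[G_0,\dots,G_{r-1}].\tag{2}$$

Since $F_{u^*}(x^*)=0$, we have $\Gamma(x^*,u^*)=\Gamma_*$.

**Assumption 3.**

(i) Either $r=1$, or $G_0,\dots,G_{r-2}$ are constant and $G_{r-1}=Df\,G_{r-2}$ is invariant under translations of $x$ along their columns. In both cases $\Gamma$ is independent of $a$, and we write $\gamma(x)=\Gamma(x)^\top\nabla h(x)$.

(ii) The cost is radially unbounded, and $\gamma(x)\ne0$ for $x\ne x^*$.

The next assumption is used only for Theorem 2(b). Together with Assumptions 1 and 2, it implies Assumption 3.

**Assumption 4.** The matrix $\Gamma$ is constant, $f$ is globally Lipschitz, and $h$ is strongly convex with bounded Hessian. The derivatives of $f$ and $h$ up to order $2r$ grow at most polynomially.

We first compare these conditions with those of [16], where $L_gh=\nabla h^\top g$ is required to dominate the cost.

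**Lemma 1.** *Suppose that $\nabla h(x^*)=0$, $H>0$, and $|L_gh|^2\ge\beta_1(h-h^*)$ near $x^*$ for some $\beta_1>0$. Then $B$ has rank $n$. In particular, $m=1$ implies $n=1$.*

*Proof.* Set $x=x^*+sv$, divide by $s^2$, and let $s\to0$. This gives $|B^\top Hv|^2\ge\frac{\beta_1}{2}v^\top Hv$ for all $v$. Hence $B^\top H$ is injective. ∎

**Remark 1.** A plant that meets the hypotheses of [16] on the whole state space therefore satisfies Assumptions 1–3 with $n=m=r=1$. We do not need the upper bound on $|L_gh|$, the dissipation inequality, or the conditions on second Lie derivatives imposed there.

Our objective is to drive $(x,u)$ to $(x^*,u^*)$ at time $T$. Let Assumptions 1, 2 and 3(i) hold. The target dual-mode system has state $X=(\tilde x,w)$, where $w\in\mathbb R^m$ will be a scaled integrator error. Its vector field is

$$\mathcal F(X)=\big(g(x)w-\Gamma(x)\gamma(x),\ -g(x)^\top\nabla h(x)\big).\tag{3}$$

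Call a closed ball $\mathcal B\subset\mathbb R^{n+m}$ centred at the origin *admissible* if, for some $c>0$,

$$h(x)-h^*\ge c|\tilde x|^2,\qquad|\gamma(x)|\ge c|\tilde x|\qquad\text{on }2\mathcal B.\tag{4}$$

Small balls are admissible because $D\gamma(x^*)=\Gamma_*^\top H$ is injective. Under Assumption 3(ii), $x^*$ is the unique minimizer, and compactness makes every ball admissible. Under Assumption 4, (4) holds globally, and we also call $\mathcal B=\mathbb R^{n+m}$ admissible.

**Lemma 2.** *Let $\mathcal B$ be admissible and $V=h-h^*+\frac12|w|^2$. Then $\nabla V\cdot\mathcal F=-|\gamma|^2$. There are $\theta,c,C>0$ such that $W=V-\theta w^\top B^\top\tilde x$ satisfies, on $2\mathcal B$,*

$$c|X|^2\le\tfrac12V\le W\le\tfrac32V\le C|X|^2,\qquad\nabla W\cdot\mathcal F\le-c|X|^2,\tag{5}$$

*as well as $|\mathcal F|+|\nabla W|\le C|X|$ and $|\nabla^2W|\le C$.*

*Proof.* The terms containing $w$ cancel in $\nabla V\cdot\mathcal F$, which gives the identity. The upper bounds follow from smoothness, or from Assumption 4 if $\mathcal B$ is unbounded. By (4), the first chain in (5) holds for small $\theta$.

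We have $|w^\top B^\top(g-B)w|\le C|\tilde x||w|$, since either $w$ is bounded or $g=B$. The derivative of $w^\top B^\top\tilde x$ along (3) is thus at least $|Bw|^2-C|\tilde x|^2-C|\tilde x||w|$. Consequently,

$$\nabla W\cdot\mathcal F\le-c|\tilde x|^2-\theta|Bw|^2+C\theta\big(|\tilde x|^2+|\tilde x||w|\big).$$

Since $B$ is injective, Young's inequality gives (5) for small $\theta$. ∎

## 3. Dual-mode controller

### 3.1 Timescale transformation

The controller has one tuning parameter, an integer $N\ge1$. For $k\ge N$, define

$$t_k=T\big(1-\sqrt{N/k}\big),\qquad\delta_k=t_{k+1}-t_k,\qquad\kappa_k=k^{-1/2},\qquad K_k=\kappa_k/\delta_k.\tag{6}$$

Thus $t_N=0$ and $t_k\uparrow T$. Direct calculation gives $K_k=\sqrt{k+1}(\sqrt k+\sqrt{k+1})/(T\sqrt N)$, so that $2k\le T\sqrt N K_k\le2(k+1)$. It follows that

$$K_k\le\frac{4k}{T},\qquad\frac1{K_k}\le\frac T2\kappa_k,\qquad\frac{T}{4k^{3/2}}\le\delta_k\le\frac T2\kappa_k^2,\qquad1-2\kappa_k^2\le\frac{K_k}{K_{k+1}}\le1.\tag{7}$$

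The gain $K_k$ grows like $T^2/(T-t_k)^2$, as in [16].

Below, $C$ and $c$ denote positive constants that may change from line to line. They may depend on the plant, on $T$, on the fixed design data and on the set under consideration. Unless stated otherwise, they do not depend on $k$, $N$ or the trajectory. The phrase "for large $k$" is uniform in the same sense.

### 3.2 Target prescribed-time controller

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)$ and unit integral. For an interval $I=[a,b]$, put

$$\psi_I(t)=\frac1{b-a}\,\psi\Big(\frac{t-a}{b-a}\Big).$$

Each period consists of a probing phase $[t_k,t_k']$ and a control phase $I_k=[t_k',t_{k+1}]$. The probing phase produces an estimate $\xi_k=(\xi_{k,0},\dots,\xi_{k,r-1})$ of $\Gamma^\top\nabla h$, with $\xi_{k,j}\in\mathbb R^m$. On $I_k$ we apply

$$u=\hat u-\kappa_k\sum_{j=0}^{r-1}\psi_{I_k}^{(j)}(t)\,\xi_{k,j},\qquad\dot{\hat u}=-\kappa_kK_k\,\psi_{I_k}(t)\,\xi_{k,0}.\tag{8}$$

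The integrator $\hat u$ is frozen during probing. For $t\ge T$ we hold $u=\hat u=\hat u(T^-)$. The theorems will show that this limit exists.

The derivatives in (8) let the proportional mode act along all columns of $\Gamma$.

**Lemma 3.** *Let Assumption 3(i) hold, and apply $u=a(t)+\sum_{j<r}\psi_I^{(j)}v_j$ on $I$, where $a$ is continuous and $v=(v_0,\dots,v_{r-1})$ is constant. Put*

$$p_i=\sum_{j=i+1}^{r-1}\psi_I^{(j-1-i)}v_j,\qquad z=x-\sum_{i=0}^{r-2}G_ip_i.$$

*Then $z=x$ at both ends of $I$, and*

$$\dot z=f(z)+g(z)a(t)+\psi_I(t)\Gamma(z)v.\tag{9}$$

*Proof.* For $r=1$, $z=x$ and (9) is (1). Let $r\ge2$. Integrating $Df\,G_i=G_{i+1}$ along the segment from $z$ to $x$, and using translation invariance, gives

$$f(x)=f(z)+\sum_{i=0}^{r-2}G_{i+1}(z)p_i.$$

Also $u=a+p_{-1}$ and $\dot p_i=p_{i-1}-\psi_Iv_i$. In $\dot z$, all terms containing the $p_i$ cancel except $G_{r-1}(z)p_{r-2}=\psi_IG_{r-1}(z)v_{r-1}$. This leaves (9). Each $p_i$ vanishes at the ends of $I$. ∎

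### 3.3 Dual-mode prescribed-time ESC design

If the applied input is to converge, the dither must vanish. Its effect on $y$ is then much smaller than that of an uncompensated drift. We remove the drift with a finite difference of order $2r$.

Write $x_k=x(t_k)$ and $\hat u_k=\hat u(t_k)$, and set

$$\eta_k=\frac{\delta_k}{2mr^2}\exp\big(-k-|y(t_k)|-|\hat u_k|\big),\qquad s_k=\eta_k^{2r-1/2}.\tag{10}$$

The probing phase consists of $mr$ consecutive tests of length $2r\eta_k$, one for each $i\in\{1,\dots,m\}$ and $j\in\{0,\dots,r-1\}$. Hence $t_k'-t_k\le e^{-k}\delta_k$.

Suppose test $(i,j)$ starts at time $\sigma$, and let $J=[\sigma+(2r-1)\eta_k,\ \sigma+2r\eta_k]$. We apply $u=\hat u_k$ before $J$ and $u=\hat u_k+s_k\psi_J^{(j)}\mathbf e_i$ on $J$, where $\mathbf e_i$ is the $i$th unit vector. The estimate is

$$(\xi_{k,j})_i=\frac1{s_k}\sum_{l=0}^{2r}(-1)^l\binom{2r}{l}\,y(\sigma+l\eta_k).\tag{11}$$

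This completes the controller. Put $\epsilon_k=e^{-k/2}$. The next lemma does not require Assumption 3.

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^n$ be compact, or let $\mathcal K=\mathbb R^n$ under Assumption 4. For large $k$, any $x_k\in\mathcal K$ and any $\hat u_k$, the solution exists on $[t_k,t_k']$ and satisfies*

$$|x-x_k|\le C\kappa_k\epsilon_k,\qquad|u-\hat u_k|\le C\epsilon_k,\qquad\big|\xi_k-\Gamma(x_k,\hat u_k)^\top\nabla h(x_k)\big|\le C\epsilon_k.\tag{12}$$

*Proof.* Write $a=\hat u_k$, $F=F_a$, $\eta=\eta_k$ and $s=s_k$. Let $M$ be the maximum of $1$, $|a|$, and the norms of the derivatives of $f,g,h$ of orders $0,\dots,2r$ on the closed unit ball about $x_k$. Then $M$ is bounded by a polynomial in $|a|+|y(t_k)|$. Under Assumption 4 this uses $|x_k|\le C(1+|y(t_k)|)$. By (10), for each fixed $p$,

$$M^p\eta\le C_p\delta_ke^{-k},\qquad M^p\eta^{1/2}\le C_p\epsilon_k.\tag{13}$$

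We write $O_M$ for a bound that holds up to a constant times a fixed power of $M$.

For large $k$ we have $\eta\le1$, so $|u-a|\le Cs\eta^{-r}\le C\eta^{1/2}$. In the unit ball, $|\dot x|\le CM^2$. By (13), the solution stays in that ball and $|x-x_k|\le CM^2\eta$. This proves the first two bounds.

Consider test $(i,j)$, and let $b$ be its final time. Let $x^0$ solve $\dot x^0=F(x^0)$ with $x^0(\sigma)=x(\sigma)$. It obeys the same displacement bound, and $d=x-x^0$ vanishes before $J$. The pulse $\nu=s\psi_J^{(j)}$ satisfies $\int|\nu|\le Cs\eta^{-j}\le C\eta^{r+1/2}$. Gronwall's inequality gives $d=O_M(\eta^{r+1/2})$. Moreover,

$$\dot d=DF(x^0)d+g(x^0)\mathbf e_i\nu+O_M\big(|d|^2+|d||\nu|\big).$$

Let $\Phi$ be the transition matrix of $DF(x^0(t))$. By (2),

$$\frac{d}{dt}\big[\Phi(b,t)G_l(x^0(t),a)\big]=-\Phi(b,t)G_{l+1}(x^0(t),a).$$

Variation of constants and $j$ integrations by parts give

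$$d(b)=s\int_J\Phi(b,t)G_j(x^0(t),a)\mathbf e_i\,\psi_J\,dt+O_M(\eta^{2r+1})=s\big[G_j(x_k,a)\mathbf e_i+O_M(\eta)\big].$$

Therefore

$$y(b)-h(x^0(b))=s\big[\nabla h(x_k)^\top G_j(x_k,a)\mathbf e_i+O_M(\eta)\big].$$

In (11), $y(b)$ has coefficient one in the sum, and all other samples agree with those of $h\circ x^0$. The derivative of order $2r$ of $h\circ x^0$ is $O_M(1)$. Its difference of order $2r$ is thus $O_M(\eta^{2r})=s\,O_M(\eta^{1/2})$. Dividing by $s$ and using (13) proves the last bound. ∎

## 4. Stability Analysis

We first show that one period of the closed loop is a perturbed Euler step of (3). We then show that the error decays faster than the gains grow. Define

$$w_k=\frac{\hat u_k-u^*}{K_k},\qquad X_k=(x_k-x^*,w_k),\qquad\mu_k=|X_k|+\epsilon_k,$$

$$E(t)=|x(t)-x^*|+|u(t)-u^*|+|\hat u(t)-u^*|.$$

By (7), $K_k\le Ck$ and $|\psi_{I_k}^{(j)}|\le Ck^{2r}$ for $j<r$. Hence, whenever (12) holds and $|\xi_k|\le C\mu_k$,

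$$|u-u^*|+|\hat u-u^*|\le Ck^{2r}\mu_k\qquad\text{on }[t_k,t_{k+1}].\tag{14}$$

The difference $|x-z|$ in Lemma 3 obeys the same bound.

**Lemma 5.** *Let Assumptions 1, 2 and 3(i) hold, and let $\mathcal B$ be admissible. Suppose that $X_k\in\mathcal B$ and, for a fixed constant $C_0$,*

$$|x(t_k')-x_k|\le C_0\kappa_k\epsilon_k,\qquad|\xi_k-\gamma(x_k)|\le C_0(\kappa_k|X_k|+\epsilon_k).\tag{15}$$

*For large $k$, the solution under (8) exists on $I_k$, satisfies $|z-x_k|\le C\kappa_k\mu_k$ there, and*

$$X_{k+1}=X_k+\kappa_k\mathcal F(X_k)+R_k,\qquad|R_k|\le C\kappa_k(\kappa_k|X_k|+\epsilon_k).\tag{16}$$

*Proof.* By (15), $|\xi_k|\le C\mu_k$. Hence $\hat u(t)-u^*=K_k(w_k+O(\kappa_k\mu_k))$, and Lemma 3 gives

$$\dot z=F_{u^*}(z)+K_kg(z)\big(w_k+O(\kappa_k\mu_k)\big)-\kappa_k\psi_{I_k}\Gamma(z)\xi_k.$$

Suppose first that $\mathcal B$ is a ball. While $|z-x_k|\le1$, the matrices $g$ and $\Gamma$ are bounded and Lipschitz, and $|F_{u^*}(z)|\le C(|X_k|+|z-x_k|)$. Since $K_k\delta_k=\kappa_k$ and $\delta_k\le C\kappa_k^2$, Gronwall's inequality gives $|z-x_k|\le C\kappa_k\mu_k$. This is less than one for large $k$, so it holds on all of $I_k$.

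Now integrate the equation for $z$. The first term contributes $O(\kappa_k^2\mu_k)$. Freezing $g$ and $\Gamma$ at $x_k$ causes an error $O(\kappa_k^2\mu_k^2)=O(\kappa_k^2\mu_k)$. Also $K_k|I_k|=\kappa_k(1+O(e^{-k}))$. Thus

$$x_{k+1}=x_k+\kappa_k\big(g(x_k)w_k-\Gamma(x_k)\xi_k\big)+O(\kappa_k^2\mu_k+\kappa_k\epsilon_k).$$

Under Assumption 4 the same calculation is global, because $F_{u^*}$ is globally Lipschitz and the freezing error is zero.

Finally, (7) and (8) give

$$w_{k+1}=\frac{K_k}{K_{k+1}}(w_k-\kappa_k\xi_{k,0})=w_k-\kappa_k\xi_{k,0}+O(\kappa_k^2\mu_k).$$

The first block of $\gamma$ is $g^\top\nabla h$, so (15) yields (16). ∎

**Lemma 6.** *Let $\mathcal B$ be admissible. There is $\lambda\in(0,\frac12]$ with the following property. If $l$ is large, and $X_k\in\mathcal B$ and (16) hold for $l\le k<l'\le\infty$, then*

$$W(X_{k+1})\le(1-\lambda\kappa_k)W(X_k)+Ce^{-k}\qquad(l\le k<l'),\tag{17}$$

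$$\mu_k\le C\mu_l\,e^{-\lambda(\sqrt k-\sqrt l)}\qquad(l\le k\le l').\tag{18}$$

*Proof.* For large $k$, (16) keeps the segment from $X_k$ to $X_{k+1}$ in $2\mathcal B$. Taylor's formula and Lemma 2 give

$$W(X_{k+1})\le W(X_k)-c\kappa_k|X_k|^2+C\big(\kappa_k^2|X_k|^2+\kappa_k|X_k|\epsilon_k+\kappa_k^2\epsilon_k^2\big).$$

Young's inequality and (5) prove (17).

Since $\sum_{i=l}^{k-1}\kappa_i\ge2(\sqrt k-\sqrt l)$, iteration yields

$$W(X_k)\le e^{-2\lambda(\sqrt k-\sqrt l)}\Big[W(X_l)+C\sum_{i\ge l}e^{-i+2\lambda(\sqrt{i+1}-\sqrt l)}\Big].$$

The sum is at most $Ce^{-l}$, because $2\lambda(\sqrt{i+1}-\sqrt l)\le(i+1-l)/2$. Also $\epsilon_k\le\epsilon_le^{-(\sqrt k-\sqrt l)}$. With (5), this proves (18). ∎

We will also use that, for fixed $p>0$ and $k\ge l\ge1$,

$$(k/l)^p\le(1+\sqrt k-\sqrt l)^{2p}\le C_p\,e^{\lambda(\sqrt k-\sqrt l)/2}.\tag{19}$$

### 4.1 Stability of the nominal system

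**Theorem 1.** *Let Assumptions 1–3 hold. For all $T,E_0>0$ there are $N^*,C,c>0$ with the following property. If $N\ge N^*$ and $E(0)\le E_0$, the closed-loop solution exists on $[0,\infty)$, the input is continuous, and*

$$E(t)\le CN^{2r}\big(E(0)+e^{-N/2}\big)\exp\Big(-\frac{c\sqrt N\,t}{T-t}\Big),\qquad0\le t<T.\tag{20}$$

*Moreover, $x(t)=x^*$ and $u(t)=u^*$ for all $t\ge T$.*

*Proof.* By (7), $|X_N|\le CE(0)$. Hence $V(X_N)\le L$ for some $L$ independent of $N$. Choose a ball $\mathcal B$ containing the compact set $\{V\le3L+2\}$.

Suppose $N$ is large and $X_N,\dots,X_k\in\mathcal B$. Lemma 4 gives (15) for these periods, so Lemmas 5 and 6 apply. By (17),

$$W(X_{k+1})\le\tfrac32L+C\sum_{i\ge N}e^{-i}\le\tfrac32L+1.$$

Since $X_{k+1}\in2\mathcal B$, (5) gives $V(X_{k+1})\le3L+2$, and so $X_{k+1}\in\mathcal B$. By induction, the solution exists on $[0,T)$ and (18) holds with $l=N$ for all $k$.

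For $t\in[t_k,t_{k+1}]$, Lemmas 4 and 5 and the bound (14) give $E(t)\le Ck^{2r}\mu_k$. By (18) and (19),

$$E(t)\le CN^{2r}\mu_N\,e^{-\lambda(\sqrt k-\sqrt N)/2}.$$

From (6), $\sqrt k-\sqrt N\ge\sqrt N\,t/(T-t)-1$. This proves (20).

All pulses vanish near the ends of their intervals, so $u$ is continuous on $[0,T)$. By (20), $(x,u,\hat u)\to(x^*,u^*,u^*)$ as $t\to T$. The held input is therefore $u^*$, and the plant remains at the equilibrium $x^*$. ∎

### 4.2 Global convergence without tuning

For $r=1$, the parameter $N$ can be found online, even if the plant has finite escape times. Fix any margin $\Delta>0$ and put $T_1=0$.

**Restart rule.** Attempt $j=1,2,\dots$ starts at time $T_j$. It runs the controller with horizon $T-T_j$, with $N=16^j$ and with $\hat u(T_j)=0$. The next attempt starts as soon as one of the following occurs before $T$:

- the cost $y(t)$ reaches $y(T_j)+2^{-j}\Delta$;
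- $|\hat u_k|>2^jK_k$ at the beginning of a period.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that either*

*(a) $r=1$, Assumption 3(ii) holds, and the restart rule is used; or*

*(b) Assumption 4 holds, and $N\ge1$ and $\hat u(0)$ are arbitrary.*

*Then, for every $T>0$ and every $x(0)$, the solution exists on $[0,\infty)$ and*

$$E(t)\le Ce^{-c/(T-t)}\quad(0\le t<T),\qquad E(t)=0\quad(t\ge T),$$

*where $C,c>0$ may depend on the trajectory. In case (a), there are finitely many restarts and $y(t)\le y(0)+\Delta$ for all $t$.*

*Proof.* (a) The rule keeps $x$ in the compact set $\{h\le y(0)+\Delta\}$, so no attempt ends in a finite escape. We show that attempt $j$ is not interrupted if $j$ is large.

The constants in Lemmas 4–6 involve the horizon only through an upper bound, so they are uniform over the attempts. Attempt $j$ starts in the fixed compact set, with $|w_N|\le T|u^*|\kappa_N/2$. For large $j$, the induction in the proof of Theorem 1 therefore applies to its uninterrupted trajectory. It gives

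$$\mu_k\le Ce^{-\lambda(\sqrt k-\sqrt N)},$$

with $C$ and $\lambda$ independent of $j$. In particular, $|\hat u_k|/K_k\le C$.

Since $\nabla V\cdot\mathcal F\le0$, (16) gives

$$V(X_{k+1})-V(X_k)\le C(\kappa_k^2\mu_k^2+\kappa_k\epsilon_k).$$

Comparison with an integral shows that $\sum_{k\ge N}\kappa_ke^{-2\lambda(\sqrt k-\sqrt N)}\le1+1/\lambda$. Hence $V(X_k)\le V(X_N)+C\kappa_N$. For $r=1$ we have $z=x$, so $|x-x_k|\le C\kappa_N$ throughout each period. As $\kappa_N=4^{-j}$,

$$y(t)\le y(T_j)+C4^{-j}.$$

For large $j$, neither restart condition can occur.

There is consequently a last attempt, which may have a small index $j$. During it, $x$ is bounded and $|w_k|\le2^j+T|u^*|/2$. All its $X_k$ lie in one ball, so Lemmas 4–6 apply from some index $l$ onward. As in Theorem 1, $E(t)\le Ce^{-\lambda\sqrt k/2}$ on period $k\ge l$. On that period, $\sqrt{k+1}\ge\sqrt N(T-T_j)/(T-t)$. Since $E$ is bounded on the finitely many earlier periods, the conclusions follow.

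(b) Here $f$ is globally Lipschitz and $g$ is constant, so the solution exists on every period. Apply Lemmas 4–6 with $\mathcal B=\mathbb R^{n+m}$ from a sufficiently large index $l$, and conclude in the same way. ∎

### 4.3 Plants with a controllable linearization

Near the optimum, no structural assumption is needed.

**Theorem 3.** *Let Assumption 1 hold and let $T>0$.*

*(a) Under Assumption 2, there are $N^*,C,c>0$ such that all conclusions of Theorem 1 hold whenever $N\ge N^*$ and $E(0)\le N^{-4r-1}$. In particular, for small $\rho>0$, the controller with $N=\lceil2\ln(1/\rho)\rceil$ takes every initial condition with $E(0)\le\rho$ to the optimum at time $T$, and*

$$\sup_{t\ge0}E(t)\le C\rho\,\ln^{2r}(1/\rho).$$

*(b) If $(A,B)$ is not controllable, there are a unit vector $\ell$ and a constant $c_0>0$ with the following property. For all small $\rho>0$, no input with $\int_0^T|u-u^*|\,dt\le c_0\sqrt\rho$ steers $x^*+\rho\ell$ to $x^*$ at time $T$.*

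*Proof.* Put $\tilde u=u-u^*$. Near $x^*$,

$$\dot{\tilde x}=A\tilde x+B\tilde u+\phi,\qquad|\phi|\le C\big(|\tilde x|^2+|\tilde x||\tilde u|\big).\tag{21}$$

(a) The linearized plant, equipped with the original cost $h$, satisfies Assumptions 1, 2 and 3(i) with $\Gamma=\Gamma_*$. Let $\gamma$, $\mathcal F$ and a small admissible ball $\mathcal B$ refer to this plant. We prove by induction that the nonlinear closed loop satisfies

$$\mu_k\le k^{-4r}.$$

For large $N$ this holds at $k=N$, because $\mu_N\le CN^{-4r-1}$.

Suppose it holds up to index $k$. Then $X_k\in\mathcal B$ and $|\hat u_k-u^*|\le Ck|X_k|\le C$. Since $\Gamma(x,a)$ is locally Lipschitz, Lemma 4 gives

$$|\xi_k-\Gamma_*^\top\nabla h(x_k)|\le C(k|X_k|^2+\epsilon_k)\le C(\kappa_k|X_k|+\epsilon_k).$$

Thus (14) and (15) hold. By (21) and Gronwall's inequality, the solution exists on the whole period and

$$E(t)\le Ck^{2r}\mu_k\le Ck^{-2r}.$$

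On $I_k$, compare it with the solution of the linearized plant that has the same input and the same state at $t_k'$. By (21), their endpoints differ by at most

$$C\delta_kk^{4r}\mu_k^2\le C\kappa_k^2\mu_k.$$

Lemma 5 applies to the linearized plant, and this difference is absorbed in $R_k$. Hence (16) holds for the nonlinear plant at all indices up to $k$. By (18) and (19),

$$\mu_{k+1}\le C\mu_N\Big(\frac N{k+1}\Big)^{4r}\le\frac CN(k+1)^{-4r}.$$

This closes the induction for large $N$. Estimate (20) and the conclusions for $t\ge T$ follow as in Theorem 1.

For the stated choice of $N$, we have $e^{-N/2}\le\rho\le N^{-4r-1}$ when $\rho$ is small. The bound on $\sup E$ then follows from (20).

(b) Choose $\ell$ orthogonal to the controllable subspace, so that $\ell^\top e^{-At}B=0$ for all $t$. For small $\rho$, Gronwall's inequality gives $\sup_{[0,T]}|\tilde x|\le C(\rho+c_0\sqrt\rho)$, with $C$ independent of $c_0\le1$. Integrating (21) gives

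$$\ell^\top e^{-AT}\tilde x(T)=\rho+\int_0^T\ell^\top e^{-At}\phi\,dt\ge\rho-C(\rho+c_0\sqrt\rho)^2.$$

This is positive for small $c_0$ and $\rho$, so $x(T)\ne x^*$. ∎

## 5. Case Study

The following examples are treated analytically.

### 5.1 General nonlinear systems

Consider

$$\dot x_i=x_{i+1}+\alpha_i(x_1)\quad(i<n),\qquad\dot x_n=bu+\alpha_n(x_1),$$

where the $\alpha_i$ are unknown smooth functions of arbitrary growth and $b\ne0$ has unknown sign. With $r=n$, (2) gives $G_j=b\,\mathbf e_{n-j}$. Theorem 1 applies to every smooth, radially unbounded cost whose only critical point is a nondegenerate minimum at a plant equilibrium. For $n=1$, Theorem 2(a) makes the convergence global.

The first example in [16] is

$$\dot x_1=-x_1+x_2^2,\qquad\dot x_2=-x_1+x_2+u,\qquad y=1+x_1^2+x_2^2.$$

Its linearization is not controllable. In fact, $x_1(T)\ge e^{-T}x_1(0)$ for every input, so no controller can reach the optimum exactly from $x_1(0)>0$. If the first equation is changed to $\dot x_1=-x_1+x_2+x_2^2$, Theorem 3(a) applies with $r=2$.

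### 5.2 Mechanical systems

Consider $\ddot q=\alpha(q)+D(q)\dot q+Pu$, with $\alpha$ and $D$ smooth and $P$ constant and invertible. For $x=(q,\dot q)$ and $r=2$,

$$\Gamma=\begin{bmatrix}0&P\\P&D(q)P\end{bmatrix}.$$

This matrix is invertible, and Assumption 3(i) holds. With $y=h^*+|q-q^*|^2+|\dot q|^2$, Theorem 1 covers the forced Duffing and van der Pol oscillators.

A pendulum with linear damping also satisfies Assumption 4. By Theorem 2(b), any $N$ brings it to rest at the unknown angle $q^*$ at time $T$, from every initial state. The applied torque converges to the unknown holding torque.

## 6. Conclusion

For the plants of [16], semi-global practical convergence can be replaced by global, exact convergence of both the state and the applied input, with no plant-dependent tuning. The design extends to underactuated plants, semi-globally under Assumption 3 and locally whenever the linearization is controllable.

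The results concern the noise-free problem. The sampling instants accumulate at $T$, and the probes in (10) become exponentially short, so (11) strongly amplifies measurement errors. The hold after $T$ is open loop. Robustness to noise is left for future work, as are optima that minimize the cost only among plant equilibria.
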